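\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Vhat}{\widehat{V}}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\Insert}{\mathsf{Insert}}
\newcommand{\Reset}{\mathsf{Reset}}
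\newcommand{\Rebuild}{\mathsf{Rebuild}}
\newcommand{\Repair}{\mathsf{Repair}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\renewcommand{\epsilon}{\varepsilon}

\title{The Sample Complexity of Reverse Rejection Sampling with Applications to Semi-Random Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose a test accepts $N$ independent samples from $\mu$ with noticeable probability, and an adversary inspects $n$ independent samples from $\mu$ and hands us whichever of them it likes. We show that if $N \geq n \polylog(n)$, then in polynomial time we can add points to the adversary's set so that the test accepts. The algorithm only samples from $\mu$ and queries the test. It works for every spread distribution, which makes it an algorithmic counterpart of the fractional Kahn--Kalai theorem, and in that generality its sample size is optimal up to the power of the logarithm. For adversaries that act online we find the sharp constant. As an application, we give a black-box reduction from semi-random to average-case problems: any efficient algorithm that satisfies $N$ random constraints yields one that satisfies \emph{every} subset of $N/\polylog(N)$ random constraints, without seeing the constraints that were deleted. Likewise, any efficient algorithm that fits random labels on random points yields one that fits all labelings.
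\end{abstract}

\section{Introduction}

Suppose we are handed a set $S$ and asked to add points to it until it passes for an independent sample from a base measure $\mu$. If $S$ is one draw from a known distribution $\nu \leq M\mu$, we can run the rejection sampler of \citet{vn51} backwards: draw from $\mu$ until a point is accepted, and put the given point in its place. This produces an independent sequence from $\mu$, stopped after $M$ steps on average. By repeating the step, one sees that $T$ points from an adaptive adversary with conditional densities at most $1/\sigma$ sit inside an independent sample of size about $T/\sigma$. This is the coupling lemma behind smoothed online learning \citep{hrs21,bdgr22}. \citet{bp23} extended it to adversaries with bounded $f$-divergence by determining the sample complexity of approximate rejection sampling.

The coupling transfers theorems from independent data to adversarial data. It does not transfer algorithms, because running it requires the adversary's likelihood ratios. Take an algorithm that satisfies $N$ random constraints. The coupling says that a smoothed instance is part of a random instance on which the algorithm succeeds, but it gives no way to find that instance. Padding with fresh samples is costly. If the adversary draws $n$ points and keeps those in a set of measure $1/2$, the padded sample has about $n/4$ too many points in that set, which is visible unless $N = \Omega(n^2)$. We therefore ask:
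\begin{quotation}
\textit{How large must $N$ be for an efficient algorithm, knowing nothing about the adversary, to extend $S$ to $N$ points that pass a given test, provided that $N$ independent samples have a fair chance of passing it?}
\end{quotation}
We show that $N = n\polylog(n)$ suffices, even against an adversary that sees all $n$ samples before choosing $S$ and has unlimited computing power. For such an adversary the rejection sampler above is of no use even with known likelihood ratios, since one point of $S$ may be determined by the others. The only property we use is that $S$ is \emph{spread}, meaning that no fixed set is much more likely to lie in $S$ than in an independent sample. The fractional Kahn--Kalai theorem \citep{fknp21} implies that suitable extensions of spread sets exist. We find one in polynomial time from a single draw of $S$.

Our application is to \emph{semi-random} problems \citep{bs95,fk01}, where an adversary alters a random instance in ways that should only help, for example by deleting constraints. Such changes can break an average-case algorithm, and robustness has been established one problem at a time. We show that when the constraints come from a distribution we can sample, every algorithm can be made robust to deletions, at a polylogarithmic cost in the number of constraints.

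Related work, including the sources of the ideas we borrow, is discussed in Appendix~\ref{app:related}. Our contributions are as follows:
\begin{itemize}
\item In Theorem~\ref{thm:main}, we give a polynomial-time algorithm that extends any $\lambda$-spread set to an accepted sample of size $N$, with failure probability $\widetilde{O}(\lambda/N)$. Proposition~\ref{prop:lower} shows that this rate is optimal and that a logarithmic factor is necessary.
\item In Theorem~\ref{thm:online}, we remove the logarithms for the $f$-smooth adversaries of \citet{bp23}. By Proposition~\ref{prop:loweronline}, ignorance of the likelihood ratio then costs nothing to first order.
\item In Section~\ref{sec:semi}, we reduce semi-random search and certification to their average-case versions, and we reduce fitting worst-case labels to fitting random labels.
\end{itemize}

\paragraph{Notation} Throughout, $\mu$ is a distribution with full support on a finite set $\cX$. The set may be exponentially large, as our running times depend only on $\log|\cX|$. We write $Y_{1:N}$ for $(Y_1,\dots,Y_N)$, $|z|$ for the length of a string $z$, and $zx$ for $z$ followed by $x$. The letter $C$ denotes a universal constant that may change between statements, and tildes hide polylogarithmic factors.

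\section{Problem Setup and Notation}\label{sec:setup}

We first define the task and then the two kinds of adversary.

\begin{definition}
A \emph{test} is a function $\psi:\cX^N\to\{0,1\}$, which \emph{accepts} $Z$ if $\psi(Z)=1$. Its \emph{acceptance probability} is $\ee[\psi(Y_{1:N})]$ for independent $Y_i\sim\mu$. A \emph{completion} of $S\subseteq\cX$ is an accepted $Z$ in which every point of $S$ occurs.
\end{definition}

An algorithm may sample from $\mu$ and evaluate $\psi$ at unit cost. The following condition, due to \citet{tal10}, describes the inputs it must handle.

\begin{definition}\label{def:spread}
A random set $S\subseteq\cX$ is \emph{$\lambda$-spread} if for every $B\subseteq\cX$,
\[
\pp(B\subseteq S)\leq\prod_{x\in B}\big(\lambda\mu(x)\big).
\]
\end{definition}

Any subset of a $\lambda$-spread set is $\lambda$-spread, however it is chosen. Here are the main examples.

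\begin{example}[Deletions]\label{ex:delete}
Let $S$ be any subset of $n$ independent samples from $\mu$, chosen after seeing them all. A union bound over the positions of the points of $B$ shows that $S$ is $n$-spread.
\end{example}

\begin{example}[Smoothed Adversaries]
Suppose that each of $x_1,\dots,x_T$ has conditional law at most $\mu/\sigma$ given the past. The same union bound shows that $\{x_1,\dots,x_T\}$ is $(T/\sigma)$-spread.
\end{example}

\begin{example}[Worst-Case Labels]\label{ex:labels}
Let an adversary see independent $X_1,\dots,X_n\sim\mu$ and then choose labels $y_i\in\{\pm1\}$. The set $\{(X_i,y_i)\}$ is $2n$-spread with respect to the product of $\mu$ and a uniform label.
\end{example}

The second kind of adversary acts online. It draws $x_t$ from a law $p_t$ that may depend on everything before round $t$. Let $f\geq0$ be convex with $f(1)=f'(1)=0$. Following \citet{bp23}, the adversary is \emph{$(f,\sigma)$-smooth} if $D_f(p_t\|\mu)=\ee_\mu[f(p_t/\mu)]\leq1/\sigma$ always holds. For $M\geq1$, put
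\[
\cE_M(\nu\|\mu)=\sum_{x}\big(\nu(x)-M\mu(x)\big)_+ .
\]
Convexity gives $f(u)\geq f'(M)(u-M)_+$, so an $(f,\sigma)$-smooth adversary has $\cE_M(p_t\|\mu)\leq\epsilon$ whenever $f'(M)\geq1/(\epsilon\sigma)$. We can now state the problem formally:
\begin{quote}
\textbf{Question:} Let $\psi$ have acceptance probability at least $\gamma$, and let $S$ be $\lambda$-spread with an unknown law that may depend on $\psi$. For which $N$ can a completion of $S$ be found in time $\poly(N,1/\gamma,\log|\cX|)$?
\end{quote}

\section{Sample Complexity of Reverse Rejection Sampling}\label{sec:main}

In this section we state the upper and lower bounds and outline the proofs, which are given in full in Appendix~\ref{app:main}. We begin with the main result.

\begin{theorem}[Upper Bound]\label{thm:main}
There is a randomized algorithm with inputs $S,N,\gamma$ and running time $\poly(N,1/\gamma,\log|\cX|)$ such that the following holds. If $\psi$ has acceptance probability at least $\gamma$ and $S$ is $\lambda$-spread for some $\lambda\geq1$, then the algorithm returns a completion of $S$ except with probability at most
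\[
C\cdot\frac{\lambda}{N}\cdot\log^4\left(\frac{2N}{\gamma}\right).
\]
\end{theorem}

The probability is over $S$ and the algorithm's independent coins. The algorithm is not told $\lambda$, and the law of $S$ need not be efficiently samplable.

The theorem contains the fractional Kahn--Kalai theorem, up to logarithmic factors. To see this, let $\psi$ accept exactly those $Z$ that contain no set in the support of $S$. No completion exists, so $\psi$ must have acceptance probability below $1/2$ once $N>C\lambda\log^4(4N)$.

\begin{proof}[Proof sketch]
We write $Z$ from left to right and track the probability that a random continuation is accepted. Writing a point of $S$ may lower this probability, and in the remaining slots we raise it greedily. If the losses exceed the gains, we can name a group of points responsible for the excess. We move these points to an earlier block of $Z$, treat that block recursively, and try again.

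The difficulty is that every point might eventually be moved. If the points of $S$ satisfy a parity check, for instance, the test could penalize whichever one comes last. To prevent this we mix $S$ with random \emph{decoys}, keep the same decoys from one attempt to the next, and select the responsible points without looking at which are decoys. A martingale argument shows that few decoys are ever selected (Lemma~\ref{lem:decoys}). If many points of $S$ were selected, an observer could therefore pick them out from the decoys by replaying the algorithm with a little advice. This is impossible for a spread set (Lemma~\ref{lem:hiding}). The sets thus shrink by a logarithmic factor at each level of the recursion. Rebuilding a level only after it has received enough new points keeps the running time polynomial.
\end{proof}

The bound cannot be improved by more than logarithmic factors, even with unlimited computation and full knowledge of the adversary.

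\begin{proposition}[Lower Bound]\label{prop:lower}
For all $1\leq\lambda\leq N$, there are a measure $\mu$, a test with acceptance probability at least $1/2$, and a $\lambda$-spread set that has no completion with probability at least $\lambda/(2N)$. If $\lambda$ is a sufficiently large integer and $N\leq\frac12\lambda\ln\lambda$, this probability can be made equal to $1$.
\end{proposition}

Against an online adversary the logarithms disappear, and $Z$ can be written as the points arrive.

\begin{theorem}[Upper Bound, Online Case]\label{thm:online}
Let $M\geq1$, $0\leq\epsilon\leq1/2$, $0<\eta\leq1$ and $N\geq(1+\eta)MT$. There is an online algorithm with running time $\poly(N,\log|\cX|)$ such that the following holds. Suppose $\psi$ has acceptance probability at least $\gamma$ and $\cE_M(p_t\|\mu)\leq\epsilon$ in every round. Then, with probability at least $\gamma-6/(\eta^2T)$, the algorithm writes an accepted $Z$ that contains all but at most $(\epsilon+\eta\sqrt{\epsilon})T$ of $x_1,\dots,x_T$ as a subsequence.
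\end{theorem}

For an $(f,\sigma)$-smooth adversary we may take $M=(f')^{-1}(1/(\epsilon\sigma))$. Up to constants and logarithms, this is the rate that \citet{bp23} found for approximate rejection sampling with a known likelihood ratio. If $p_t\leq\mu/\sigma$, we may take $\epsilon=0$ and keep every point with $N=(1+o(1))T/\sigma$. The proof observes that the reversed rejection sampler chooses among only $N+2$ actions in each round, so we can try them all and take the best. The tradeoff between $M$ and $\epsilon$ is exact.

\begin{proposition}[Lower Bound, Online Case]\label{prop:loweronline}
Let $x_1,\dots,x_T\sim\nu$ be independent, let $N\leq MT$, and let $\eta>0$. There is a test with acceptance probability at least $1-1/(\eta^2T)$ such that, with probability at least $1-1/(\eta^2T)$, every accepted $Z$ omits at least $(\cE_M(\nu\|\mu)-2\eta)T$ of the $x_t$, counted with multiplicity.
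\end{proposition}

\section{Semi-Random Problems}\label{sec:semi}

We now take the test to be the success of an average-case algorithm. Regard the elements of $\cX$ as constraints. Assume that $\mu$ can be sampled efficiently and that one can efficiently check whether a candidate solution satisfies a constraint. In the next three results, $\cA$ is a randomized algorithm with running time $\tau$, ``efficient'' means time $\poly(\tau,N,1/\gamma,\log|\cX|)$, and for $\lambda\geq1$ we write
\[
\delta(\lambda)=C\cdot\frac{\lambda}{N}\cdot\log^4\left(\frac{2N}{\gamma}\right).
\]
The proofs are in Appendix~\ref{app:semi}.

\begin{corollary}[Search]\label{cor:search}
Suppose that $\cA$ satisfies all of $N$ independent constraints from $\mu$ with probability at least $\gamma$. Then there is an efficient algorithm that solves any $\lambda$-spread instance except with probability $\delta(\lambda)$. Moreover, except with probability $2\delta(n)$ over $n$ independent constraints, every subset of them is solved by this algorithm with probability at least $1/2$.
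\end{corollary}

Since solutions can be checked, repetition raises the probability $1/2$ as close to one as desired. The algorithm receives only the subset and never sees the deleted constraints.

The same reduction applies to certification. Let $\cP$ be a family of subsets of $\cX$ that is closed under taking subsets, such as the graphs with no dense subgraph of a given size. An algorithm is \emph{sound} for $\cP$ if it accepts only inputs whose set of entries belongs to $\cP$.

\begin{corollary}[Certification]\label{cor:certify}
Suppose that $\cA$ is sound for $\cP$ and accepts $N$ independent samples from $\mu$ with probability at least $\gamma$. Then there is an efficient algorithm that is sound for $\cP$ and accepts any $\lambda$-spread set except with probability $\delta(\lambda)$.
\end{corollary}

Read in the contrapositive, these corollaries are a tool for proving average-case hardness. To show that one of these problems is hard on independent samples, it suffices to show hardness on any one spread distribution. A reduction need not match the product measure in total variation. In particular, a coupling that places one random graph model inside a binomial random graph, as in \citet{kv04}, becomes an efficient reduction with a polylogarithmic loss in density, even if the coupling cannot be computed.

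Example~\ref{ex:labels} gives a reduction from worst-case labels to random ones. Let $\cF$ be any class of efficiently evaluable functions $\cX\to\{\pm1\}$, such as the networks with a given architecture.

\begin{corollary}[Fitting Labels]\label{cor:labels}
Suppose that $\cA$, given $N$ independent points from $\mu$ with independent uniform labels, finds a function in $\cF$ that fits all the labels with probability at least $\gamma$. Then there is an efficient algorithm such that, except with probability $2\delta(2n)$ over $n$ independent points, it fits each of the $2^n$ labelings of these points with probability at least $1/2$.
\end{corollary}

Where constant factors matter, a polylogarithmic loss is too large, but Theorem~\ref{thm:online} still applies. For example, \citet{co10} proved that there are $\epsilon_k\to0$ and a polynomial-time algorithm that satisfies $\lfloor(1-\epsilon_k)v2^k\ln(k)/k\rfloor$ independent uniform $k$-clauses on $v$ variables, with probability tending to one as $v\to\infty$.

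\begin{corollary}\label{cor:sat}
Fix $k$, an integer $c\geq1$, and $0<\Delta<(1-\epsilon_k)2^k\ln(k)/(ck)$. In each of $\lfloor\Delta v\rfloor$ rounds, let an adversary see $c$ fresh uniform $k$-clauses and add one of them to a formula. There is a polynomial-time algorithm that sees only the chosen clauses, in order, and satisfies the formula with probability tending to one.
\end{corollary}

Two questions remain open. First, Proposition~\ref{prop:lower} shows that spread sets require a logarithmic loss, but a constant loss might suffice for the deletions of Example~\ref{ex:delete}. Second, our algorithms sample from $\mu$, so they do not apply to planted problems, where $\mu$ depends on the hidden solution. Helpful changes are known to shift thresholds in such problems \citep{mpw16}, and we do not know when a general reduction exists for them.

\appendix

\section{Related Work}\label{app:related}

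\paragraph{Rejection Sampling and Smoothed Adversaries}
\citet{bp23} identified $\cE_M$ as the obstruction to approximate rejection sampling, and Proposition~\ref{prop:loweronline} adapts their lower bound to streams. Later work sharpens their bounds or removes the need to normalize or tune the sampler \citep{fw24,bs26,spj26}, but still evaluates the likelihood ratio up to a constant factor. In smoothed online learning the coupling is used to analyze algorithms \citep{hrs21,bdgr22,hhsy22,bsr26,vbrs26}, which do not construct the coupled sample.

\paragraph{Spread Distributions}
The spread lemma is due to \citet{alwz21} and \citet{fknp21}, and \citet{pp24} proved the integral Kahn--Kalai conjecture. These proofs repeatedly exchange one set for another member of the family, which requires access to the whole family. We borrow their plan of shrinking the set over logarithmically many rounds. Lemma~\ref{lem:hiding} is the truncated second moment argument of \citet{mnsz22}, followed by the Cauchy--Schwarz inequality.

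\paragraph{Semi-Random Models}
Robust algorithms usually rely on the structure of a particular problem, as in \citet{fk01,gkm22}, and they can then tolerate adversaries that ours cannot. The idea of repairing an input before running a fragile algorithm appears in \citet{cg18} for matrix completion. \citet{bv25} give a general reduction from adaptive to oblivious contamination. It keeps only a small subsample, whereas we must keep every constraint. \citet{glt20} restore monotonicity in a black-box way under a fixed distribution, with query complexity exponential in the dimension. We know of no earlier black-box reduction like Corollary~\ref{cor:search}.

\paragraph{Algorithmic Techniques}
Steering a Doob martingale greedily is the method of conditional expectations \citep{es73}. \citet{emm20} use it with oracle access to a test to move a \emph{random} point into the accepted set. Counting execution logs, as in Lemma~\ref{lem:decoys}, is in the spirit of \citet{mt10}, and our rebuilding schedule is modeled on \citet{bs80}.

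\section{Proofs from Section~\ref{sec:main}}\label{app:main}

For a string $z$ of length at most $N$, define its \emph{value}
\[
V(z)=\ee\big[\psi(z,Y_{|z|+1:N})\big],\qquad Y_i\sim\mu\text{ independent}.
\]
Then $V(\emptyset)\geq\gamma$, we have $V(z)=\ee_{x\sim\mu}[V(zx)]$ if $|z|<N$, and $V(z)=\psi(z)$ if $|z|=N$.

\subsection{Upper Bound}

In this subsection we prove Theorem~\ref{thm:main}. Set
\[
L=\left\lceil\log_2\frac{8N}{\gamma}\right\rceil,\quad \xi=2^{-L},\quad r=\frac1{600L},\quad D=\min\{d\geq1:L^d\geq N\},\quad m=\left\lfloor\frac ND\right\rfloor,
\]
and for $1\leq i\leq D$ set $b_i=L^{i-1}$ and $a_i=\lfloor b_i/L\rfloor$. Note that $L\geq3$, $D\leq L$ and $N\xi\leq\gamma/8$. For large $C$ the theorem is vacuous unless $N\geq\lambda L^4$. We assume this, so $\lambda\leq N$ and $m\geq N/(2L)$.

\subsubsection{The Algorithm}

\paragraph{Estimates} The algorithm first draws $K$ independent strings $Y^{(1)},\dots,Y^{(K)}\sim\mu^{\otimes N}$ and defines
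\[
\Vhat(z)=\frac1K\sum_{k=1}^K\psi\big(z,Y^{(k)}_{|z|+1:N}\big).
\]
For $|z|<N$, the \emph{loss} of appending $x$ is $g_z(x)=\Vhat(z)-\Vhat(zx)$. For $1\leq l\leq L$, the $l$th \emph{band} is
\[
\Gamma_l(z)=\{x:2^{-l}<g_z(x)\leq2^{1-l}\}.
\]
The algorithm then draws $K$ more points from $\mu$, with empirical measure $\muhat$. There are at most $(|\cX|+1)^N$ strings $z$, and the bands are independent of $\muhat$. By Hoeffding's inequality and a union bound, some $K=\poly(N,1/\gamma,\log|\cX|)$ ensures that with probability at least $1-1/N$,
\begin{equation}\label{eq:accurate}
|\Vhat(z)-V(z)|\leq\xi,\qquad \big|\ee_{x\sim\muhat}[V(zx)]-V(z)\big|\leq\xi,\qquad \big|\muhat(\Gamma_l(z))-\mu(\Gamma_l(z))\big|\leq\xi
\end{equation}
for all $z$ and $l$ for which these are defined. From now on we fix samples satisfying \eqref{eq:accurate}. They are independent of $S$.

\paragraph{Passes} A \emph{template} is a string $U\in(\cX\cup\{\perp\})^m$, and slots holding $\perp$ are \emph{blank}. A \emph{pass} extends a string $z$ by $m$ points as follows. Write $z^t$ for the string just before slot $t$, so $z^1=z$. If slot $t$ is not blank, append $U_t$. If it is blank, append the point in the support of $\muhat$ that minimizes $g_{z^t}$, breaking ties by a fixed rule.

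A non-blank slot $t$ is a \emph{hit} of band $l$ if $U_t\in\Gamma_l(z^t)$. Let $h_l$ be the number of hits of band $l$, and let
\[
w_l=\sum_{t\text{ blank}}\muhat(\Gamma_l(z^t)).
\]
Band $l$ is \emph{overloaded} if $2h_l>w_l$.

\begin{lemma}\label{lem:pass}
Filling a blank slot lowers $\Vhat$ by at most $6\xi$, and a pass with no overloaded band lowers $\Vhat$ by at most $6m\xi$. If band $l$ is overloaded, then $h_l\geq1$ and $\sum_{t\text{ blank}}\mu(\Gamma_l(z^t))\leq3h_l$.
\end{lemma}

\begin{proof}
Write $g=g_{z^t}$ and take minima over the support of $\muhat$. By \eqref{eq:accurate}, $\ee_{\muhat}[g]\leq3\xi$. If $\min g\leq0$, then $\min g\leq-\ee_{\muhat}[(-g)_+]\leq3\xi-\ee_{\muhat}[g_+]$. Otherwise $\min g\leq\ee_{\muhat}[g_+]\leq3\xi$. In both cases the loss in a blank slot is at most
\[
6\xi-\ee_{\muhat}[g_+]\leq6\xi-\sum_l2^{-l}\muhat(\Gamma_l(z^t)).
\]
The loss in any other slot is at most $2^{1-l}$ if it is a hit of band $l$, and at most $\xi$ if it is not a hit. The total loss is thus at most $6m\xi+\sum_l2^{-l}(2h_l-w_l)$, which proves the first sentence. If band $l$ is overloaded, then $h_l>0$, and by \eqref{eq:accurate} the sum in the statement is at most $w_l+m\xi\leq2h_l+1\leq3h_l$.
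\end{proof}

\paragraph{Levels} The algorithm has levels $0,1,\dots,D$. Level $0$ holds only the empty string $z_0$ and the empty set $S_0$, and $\Reset_0$ does nothing. Level $i\geq1$ holds a set $S_i$, a string $z_i$ of length $im$, and a template whose non-blank entries are marked as \emph{genuine} or as \emph{decoys}. Its passes start from $z_{i-1}$, use its current template, and ignore the marks.

Level $i$ has the four procedures below. An \emph{epoch} of level $i$ begins with each call of $\Reset_i$ or $\Rebuild_i$ and lasts until the next such call.
\begin{description}
\item[$\Reset_i$.] Empty $S_i$, make the template blank, and call $\Reset_{i-1}$. Let $z_i$ be the result of a pass.
\item[$\Rebuild_i$.] Call $\Reset_{i-1}$ and draw a new template. Put the points of $S_i$ into distinct uniformly random slots and mark them genuine. Independently, each other slot receives a decoy drawn from $\mu$ with probability $r$ and is blank otherwise.
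\item[$\Insert_i(x)$.] Add $x$ to $S_i$. If fewer than $a_i$ points have been forwarded in this epoch, \emph{forward} $x$ by calling $\Insert_{i-1}(x)$. Otherwise call $\Rebuild_i$. In either case, then call $\Repair_i$.
\item[$\Repair_i$.] Run a pass. If no band is overloaded, let $z_i$ be the result and return. Otherwise take the first overloaded band and \emph{erase} its hits one at a time, from left to right, making each slot blank. On erasing a genuine entry $x$, do the following.
\begin{itemize}
\item If it is the $b_i$th genuine entry erased in this epoch, \emph{abort} the epoch: call $\Rebuild_i$ and start $\Repair_i$ over.
\item Otherwise call $\Insert_{i-1}(x)$. This does not count as forwarding.
\end{itemize}
Once all these hits are erased, start $\Repair_i$ over.
\end{description}
The algorithm gives up if $|S|>m/2$. Otherwise it calls $\Reset_D$, calls $\Insert_D(x)$ for each $x\in S$, and extends $z_D$ to a string $Z$ of length $N$ using blank slots. It also gives up if it reaches $6L^5N^5$ passes. Its running time is therefore polynomial.

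\begin{lemma}\label{lem:correct}
At all times $S_i\subseteq S$ and $|S_i|\leq2b_iL$ for $1\leq i\leq D$, and $\Insert_0$ is never called. If the algorithm does not give up, then $Z$ is a completion of $S$.
\end{lemma}

\begin{proof}
Only points of $S$ are ever inserted. In one epoch, level $i$ inserts at most $a_i+b_i-1$ distinct points into level $i-1$. This number is $0$ for $i=1$ and at most $2b_i=2b_{i-1}L$ otherwise. Also $|S_D|\leq N\leq b_DL$.

Whenever $\Reset_i$ or $\Insert_i$ returns, each point of $S_i$ is in the template or in $S_{i-1}$, and $z_i$ comes from $z_{i-1}$ by a pass with no overloaded band. By induction and Lemma~\ref{lem:pass}, $z_i$ contains $S_i$ and $\Vhat(z_i)\geq\Vhat(\emptyset)-6im\xi$. Hence $Z$ contains $S$, and $\psi(Z)=\Vhat(Z)\geq\gamma-\xi-6N\xi>0$.
\end{proof}

\subsubsection{Epochs Rarely Abort}

Fix a level $i$ and write $a=a_i$, $b=b_i$ and $R=8bL$. We identify a template with its \emph{assignment}, the set of pairs $(t,U_t)$ over non-blank slots $t$. Call a pair of sets $(S,A)$ \emph{admissible} if $A\subseteq S$, $|S|\leq m/2$ and $|A|\leq2bL$.

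Consider an epoch begun by $\Rebuild_i$ with $S_i=A$. Its course is determined by four things:
\begin{enumerate}
\item the assignment $G$ formed by the genuine entries;
\item the decoys;
\item the coins $\omega$ that the lower levels use during the epoch;
\item the sequence $y$ of points that arrive and are forwarded.
\end{enumerate}
The first three are drawn afresh. The sequence $y$ may depend on them, but it lies in the set $\cY(S,A)$ of sequences of at most $a$ distinct points of $S\setminus A$. Note that $z_{i-1}$ is a function of $\omega$ and of the points inserted into level $i-1$ so far in the epoch, in order.

Call an admissible pair \emph{$i$-bad} if, with probability greater than $1/2$ over $G$, the decoys and $\omega$, some $y\in\cY(S,A)$ makes the epoch abort. We will show that spread sets rarely give rise to bad pairs. The first step is to bound the number of erased decoys.

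\begin{lemma}\label{lem:decoys}
Fix an admissible pair, $G$ and $\omega$. With probability at least $3/4$ over the decoys, for every $y\in\cY(S,A)$, fewer than $R$ decoys are erased in the epoch.
\end{lemma}

\begin{proof}
Let $U$ be the initial template and $O$ the set of slots not used by $G$. A \emph{script} is a word whose letters are points of $S$ or band indices. We execute a script from the initial state of the epoch as follows. For a point $x$, call $\Insert_{i-1}(x)$. For an index $l$, run a pass and erase all hits of band $l$, whether or not it is overloaded, making no insertions. We consider only scripts whose points are distinct, number at most $a+b-1$, and give insertions that terminate. These conditions do not involve the decoys.

Fix a script. The strings from which its passes start do not depend on the decoys. Let $B_t\subseteq\cX$ be the union of the sets $\Gamma_l(z^t)$ over its passes, where $l$ is the letter that caused the pass. Whether a slot is erased in a pass depends only on that slot and the earlier ones. By induction over the letters, $B_t$ is therefore a function of $U_1,\dots,U_{t-1}$. Define
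\[
H=\sum_{t\in O}\I[U_t\in B_t],\qquad F=\sum_{t\in O}\I[U_t=\perp]\,\mu(B_t),
\]
so that $H$ is the number of decoys the script erases. Condition on the slots before $t\in O$ and put $u=\mu(B_t)$. Slot $t$ contributes to $(2r)^{-H}e^{-F}$ a factor with conditional mean
\[
(1-r)e^{-u}+\frac{ru}{2r}+r(1-u)\leq(1-r)\left(1-\frac u2\right)+\frac u2+r(1-u)\leq1.
\]
Thus $\ee[(2r)^{-H}e^{-F}]\leq1$, and Markov's inequality gives, for every $h$,
\begin{equation}\label{eq:script}
\pp\big(H=h\text{ and }F\leq3h+6bL\big)\leq(2r)^he^{3h+6bL}.
\end{equation}

Now suppose that for some $y$ the epoch erases $R$ decoys. Record its insertions into level $i-1$ and the overloaded bands it selects, stopping with the band that contains the $R$th erased decoy. Executing this script reproduces the corresponding passes of the epoch, and erases some number $h\geq R$ of decoys. The selected bands have at most $h+|A|\leq h+2bL$ hits in total. Each was overloaded, and a slot that starts blank stays blank, so Lemma~\ref{lem:pass} gives $F\leq3h+6bL$.

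This script has fewer than $2b$ points. It has at most $h+b$ indices, because each index erases an entry, the last erases a decoy, and fewer than $b$ genuine entries are erased before the last. To specify such a script we give a word of length at most $h+3b$ over the $L$ indices and a placeholder, and then the points. Their number is at most
\[
(L+2)^{h+3b}N^{2b}\leq(2L)^h\,2^{5bL},
\]
where we used $L+2\leq2L\leq2^L$ and $N\leq2^L$. By \eqref{eq:script} and $bL\leq h/8$, the probability that some $y$ erases $R$ decoys is at most
\[
\sum_{h\geq R}(4e^3rL)^h(2^5e^6)^{bL}\leq\sum_{h\geq R}\big(2^{21/8}e^{15/4}\,rL\big)^h\leq\sum_{h\geq R}2^{-h}\leq\frac14 .\qedhere
\]
\end{proof}

The second step shows that the decoys hide a spread set. For an assignment $\beta$, let $\rho(\beta)=\prod_{(t,x)\in\beta}(r\mu(x))$. This is the probability that a template made only of decoys and blanks contains $\beta$.

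\begin{lemma}\label{lem:hiding}
Let $G$ be a random assignment with $|G|\leq j$ and $\pp(\beta\subseteq G)\leq\kappa\,\theta^{|\beta|}\rho(\beta)$ for all $\beta$. Form $U$ by filling the other slots as in $\Rebuild$. Let $\cQ$ map each template to a family of at most $Q$ assignments of size $b$. Then
\[
\pp\big(\beta\subseteq G\text{ for some }\beta\in\cQ(U)\big)\leq2(Q\kappa\Sigma)^{1/3},\qquad\text{where }\Sigma=\sum_{k\geq b}\binom jk\theta^k .
\]
\end{lemma}

\begin{proof}
Let $P$ be the law of $G$, and let $P_0$ be the law of a template with no genuine entries. Since $\pp(U=u\mid G)=P_0(u)\I[G\subseteq u]/\rho(G)$, the law of $U$ has density
\[
\Lambda(u)=\sum_{\alpha}P(\alpha)\frac{\I[\alpha\subseteq u]}{\rho(\alpha)}
\]
with respect to $P_0$. In particular, $\pp(\Lambda(U)<\eta)\leq\eta$ for every $\eta>0$.

Given $U$, draw $G'$ from the posterior of $G$, independently of $G$. Thus $G'=\alpha$ with probability $P(\alpha)\I[\alpha\subseteq U]/(\rho(\alpha)\Lambda(U))$. Using $\pp(\alpha\subseteq U\mid G)\leq\rho(\alpha\setminus G)$, we get
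\begin{align*}
\pp\big(|G\cap G'|\geq b,\ \Lambda(U)\geq\eta\big)
&\leq\frac1\eta\,\ee\left[\sum_\alpha P(\alpha)\frac{\I[|G\cap\alpha|\geq b]}{\rho(G\cap\alpha)}\right]\\
&\leq\frac1\eta\,\ee\left[\sum_{\beta\subseteq G,\ |\beta|\geq b}\frac{P(\{\alpha:\beta\subseteq\alpha\})}{\rho(\beta)}\right]\leq\frac{\kappa\Sigma}{\eta}.
\end{align*}
Order $\cQ(U)$, and let $s_\beta$ be the conditional probability, given $U$, that $\beta$ is its first member contained in $G$. Put $s=\sum_\beta s_\beta$, so that we must bound $\ee[s]$. If $G$ and $G'$ contain the same $\beta$, then $|G\cap G'|\geq b$. Hence
\[
\pp(|G\cap G'|\geq b\mid U)\geq\sum_\beta s_\beta^2\geq\frac{s^2}{Q}.
\]
It follows that $\ee[s]\leq\eta+\sqrt{Q\kappa\Sigma/\eta}$. Take $\eta=(Q\kappa\Sigma)^{1/3}$.
\end{proof}

We now combine the two steps.

\begin{lemma}\label{lem:bad}
There is a universal constant $C_0$ such that, if $S$ is $\lambda$-spread, then
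\[
\pp\big((S,A)\text{ is $i$-bad for some }A\big)\leq\left(\frac{C_0\lambda L^3}{m}\right)^{b_i}.
\]
\end{lemma}

\begin{proof}
Let $\pi$ be this probability and suppose $\pi>0$. Condition $S$ on the event, choose a bad $A$ as a function of $S$, and draw $G$, the decoys and $\omega$. Let $U$ be the initial template without its marks. By Lemma~\ref{lem:decoys}, with probability greater than $1/4$ some $y\in\cY(S,A)$ makes the epoch abort after erasing fewer than $R$ decoys. Now draw $y$ uniformly from $\cY(S,A)$, independently of everything else given $S$. Since $|\cY(S,A)|\leq(N+1)^a\leq2^{aL}\leq2^b$, this $y$ has the same effect with probability greater than $2^{-b}/4$.

For a set $J\subseteq\{1,\dots,R+b\}$ of size $b$, simulate the epoch from $(U,\omega,y)$, treating the $k$th erased entry as genuine exactly when $k\in J$. This is possible because passes ignore the marks. If the simulation is well defined and aborts, record the $b$ pairs it treated as genuine. Let $\cQ_{\omega,y}(U)$ be the family of assignments recorded as $J$ varies. Its size is at most
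\[
Q=\binom{R+b}{b}\leq\big(e(8L+1)\big)^b\leq(25L)^b .
\]
If the true epoch aborts after erasing fewer than $R$ decoys, one of the simulations reproduces it. Therefore
\begin{equation}\label{eq:decode}
\pp\big(\beta\subseteq G\text{ for some }\beta\in\cQ_{\omega,y}(U)\big)>2^{-b}/4 .
\end{equation}

We bound the same probability from above by conditioning on $(\omega,y)$. The event $\{\beta\subseteq G,\ y=y_0\}$ requires the points of $\beta$ and $y_0$ to be distinct elements of $S$. Given $S$, the points of $\beta$ land in their prescribed slots with probability at most $(2/m)^{|\beta|}$, because $|A|\leq m/2$. By Definition~\ref{def:spread},
\[
\pp(\beta\subseteq G,\ y=y_0)\leq\frac1\pi\prod_{x\in y_0}\big(\lambda\mu(x)\big)\prod_{(t,x)\in\beta}\frac{2\lambda\mu(x)}{m}.
\]
So given $\omega$ and $y=y_0$, Lemma~\ref{lem:hiding} applies with
\[
j=2bL,\qquad \theta=\frac{2\lambda}{rm}=\frac{1200\lambda L}{m},\qquad \kappa(y_0)=\frac{\prod_{x\in y_0}(\lambda\mu(x))}{\pi\,\pp(y=y_0)}.
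\]
Summing over $y_0$ and using $\lambda\leq N$ gives $\ee[\kappa(y)]\leq\pi^{-1}\sum_{k=0}^{a}\lambda^k\leq2^b/\pi$. By \eqref{eq:decode} and Jensen's inequality,
\[
\frac{2^{-b}}4<2\left(\frac{Q\,2^b\,\Sigma}{\pi}\right)^{1/3},\qquad\text{that is,}\qquad \pi<512\cdot16^b\,Q\,\Sigma .
\]
We may assume $2eL\theta\leq1/2$, since otherwise the claimed bound exceeds $1$ for large $C_0$. For $k\geq b$ we have $\binom jk\leq(2eL)^k$, so $\Sigma\leq2(2eL\theta)^b$. Thus $\pi\leq1024\,(800eL^2\theta)^b$, which proves the lemma.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

We may assume $C_0\lambda L^3/m\leq1/2$, since otherwise the theorem is vacuous for large $C$. As $\ee[|S|]\leq\lambda$, we have $\pp(|S|>m/2)\leq2\lambda/m$. As $b_i\geq i$, Lemma~\ref{lem:bad} shows that $S$ belongs to a bad pair at some level with probability at most $2C_0\lambda L^3/m$. Fix an $S$ for which neither event occurs. By Lemma~\ref{lem:correct}, it remains to bound the probability of reaching the limit on passes.

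Let $I_i$ and $W_i$ be the total numbers of calls to $\Insert_i$ and $\Rebuild_i$. Both are bounded, because of the limit. By Lemma~\ref{lem:correct}, every call to $\Rebuild_i$ has $(S,S_i)$ admissible, and this pair is not $i$-bad. Given the past, the new epoch thus aborts with probability at most $1/2$. An epoch begun by $\Reset_i$ has a blank template and never aborts. The expected number of aborts at level $i$ is therefore at most $\ee[W_i]/2$.

A rebuild not caused by an abort can be charged to $a_i+1\geq b_i/L$ calls of $\Insert_i$, namely the call that causes it and the $a_i$ calls forwarded in the epoch that it ends. No call is charged twice. Hence
\[
\ee[W_i]\leq\frac{L}{b_i}\ee[I_i]+\frac12\ee[W_i],\qquad\text{so}\qquad \ee[W_i]\leq\frac{2L}{b_i}\ee[I_i].
\]
Since $I_{i-1}\leq I_i+b_iW_i$, we get $\ee[I_{i-1}]\leq(2L+1)\ee[I_i]\leq L^2\,\ee[I_i]$. We also have $I_D\leq N$ and $L^D\leq LN$. Thus $\ee[I_i]\leq L^2N^3$ and $\ee[W_i]\leq2L^3N^3$ for every $i$.

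A pass at level $i$ either ends a call of $\Insert_i$, ends a call of $\Reset_i$, or erases an entry of a template drawn by $\Rebuild_i$. Level $i$ therefore makes at most $I_i+(1+\sum_{k>i}W_k)+mW_i$ passes. Summing over $D\leq L$ levels, the expected number of passes is at most $6L^5N^4$. By Markov's inequality the limit is reached with probability at most $1/N$.

Including the failure of \eqref{eq:accurate}, the total failure probability is at most
\[
\frac2N+\frac{2\lambda}{m}+\frac{2C_0\lambda L^3}{m}=O\left(\frac{\lambda L^4}{N}\right).
\]
This proves the theorem. \qed

\subsection{Upper Bound, Online Case}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Extend $V$ to strings longer than $N$ by $V(z)=\psi(z_{1:N})$. Let $J_1,\dots,J_T$ be independent. Each equals $0$ with probability $\epsilon$, and is otherwise geometric on $\{1,2,\dots\}$ with parameter $(1-\epsilon)/M$. Then $\ee[J_t]=M$ and $\ee[J_t^2]\leq4M^2$.

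Call $j_{1:T}$ \emph{excessive} if $\sum_tj_t>N$ or if more than $(\epsilon+\eta\sqrt\epsilon)T$ of its terms are zero. Let $B(j_{1:t})$ be the probability that $(j_{1:t},J_{t+1:T})$ is excessive. Two applications of Chebyshev's inequality give $B(\emptyset)\leq5/(\eta^2T)$.

The algorithm keeps a string $z$, initially empty. In round $t$ it receives $x_t$, draws fresh $Y_1,\dots,Y_N\sim\mu$, and chooses $j_t\in\{0,\dots,N+1\}$. If $j_t=0$ it skips $x_t$. Otherwise it appends $(Y_{1:j_t-1},x_t)$ to $z$. It makes the choice that maximizes an estimate of the resulting potential
\[
\Phi_t=V(z)-B(j_{1:t}).
\]
For each choice, $\Phi_t$ is the mean of a bounded variable that we can sample. With $\poly(N)$ fresh samples, the largest estimation error in a round has expectation at most $1/(2T^2)$.

We compare this choice with a randomized one that knows $p_t$. Condition on the past. The measure $\min(p_t,M\mu)$ has mass at least $1-\epsilon$, so we may pick a measure $q\leq\min(p_t,M\mu)$ of mass exactly $1-\epsilon$. Keep $x_t$ with probability $q(x_t)/p_t(x_t)$, and set $J=0$ if it is not kept. If it is kept, extend $Y$ to an infinite sequence, accept each $Y_j$ with probability $q(Y_j)/(M\mu(Y_j))$, and let $J$ be the first accepted index.

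The variable $J$ has the law of $J_t$, so choosing $J$ preserves $B$ in expectation. Given that $x_t$ is kept, $x_t$ and $Y_J$ both have law $q/(1-\epsilon)$, and both are independent of $(J,Y_{1:J-1})$. The appended block thus has the law of $Y_{1:J}$. By optional stopping for the bounded martingale $j\mapsto V(zY_{1:j})$, choosing $J$ also preserves $V$ in expectation. Replacing $J$ by $\min(J,N+1)$ changes neither $V$ nor $B$, and this choice is available to the algorithm. Hence $\ee[\Phi_t]\geq\ee[\Phi_{t-1}]-1/T^2$, and $\ee[\Phi_T]\geq\gamma-6/(\eta^2T)$.

Finally, the algorithm fills any remaining slots with independent samples from $\mu$. It succeeds if $j_{1:T}$ is not excessive and the test accepts. Since $B(j_{1:T})\in\{0,1\}$, this has probability $\ee[V(z)(1-B(j_{1:T}))]\geq\ee[\Phi_T]$.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
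Let $\mu$ give mass $1/(2N)$ to a point $x_0$, and let $\psi$ accept exactly when $x_0$ is absent. Its acceptance probability is at least $1/2$. Let $S=\{x_0\}$ with probability $\lambda/(2N)$ and $S=\emptyset$ otherwise. This set is $\lambda$-spread, and $\{x_0\}$ has no completion.

For the second claim, let $\mu$ be uniform on a set $\cX$ of size $\lambda$, so that $S=\cX$ is $\lambda$-spread. Let $\psi$ accept exactly when some point of $\cX$ is absent. Then $S$ has no completion. By the coupon collector bound, the acceptance probability tends to one as $\lambda\to\infty$ when $N\leq\frac12\lambda\ln\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:loweronline}]
Let $E=\{x:\nu(x)>M\mu(x)\}$, so that $\cE_M(\nu\|\mu)=\nu(E)-M\mu(E)$ and $M\mu(E)\leq1$. Let $\psi$ accept when at most $TM\mu(E)+\eta T$ entries lie in $E$. Under $\mu^{\otimes N}$, the number of such entries has mean at most $TM\mu(E)$ and variance at most $T$. The number of $x_t$ in $E$ has mean $T\nu(E)$ and variance at most $T$. Chebyshev's inequality gives the acceptance probability, and shows that at least $T\nu(E)-\eta T$ of the $x_t$ lie in $E$ with probability at least $1-1/(\eta^2T)$. Subtracting the two counts gives the claim.
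\end{proof}

\section{Proofs from Section~\ref{sec:semi}}\label{app:semi}

\begin{proof}[Proof of Corollaries~\ref{cor:search}, \ref{cor:certify} and \ref{cor:labels}]
Say that $\cA$ succeeds on $Z$ if its output satisfies every constraint in $Z$ or, for certification, if it accepts $Z$. With probability at least $\gamma/2$, a random tape for $\cA$ gives success probability at least $\gamma/2$ over $Z\sim\mu^{\otimes N}$. Draw $\lceil(2/\gamma)\ln N\rceil$ tapes, and let $\psi$ accept $Z$ if $\cA$ succeeds on $Z$ with one of them. Except with probability $1/N$, this test has acceptance probability at least $\gamma/2$.

Apply Theorem~\ref{thm:main} to obtain a completion $Z$ of the input $S$, and check that it is one. A solution for $Z$ is a solution for $S$. If the entries of $Z$ form a member of $\cP$, then $S\in\cP$, so accepting only after this check is sound. This proves Corollary~\ref{cor:certify} and the first claim of Corollary~\ref{cor:search}.

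For the second claim, let $S$ be the subset of the $n$ constraints on which the algorithm is most likely to fail. By Example~\ref{ex:delete}, $S$ is $n$-spread, so this largest failure probability has mean at most $\delta(n)$. By Markov's inequality it exceeds $1/2$ with probability at most $2\delta(n)$. Corollary~\ref{cor:labels} follows in the same way, with labeled points as constraints, the worst labeling in place of the worst subset, and Example~\ref{ex:labels} in place of Example~\ref{ex:delete}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sat}]
Let $\mu$ be the law of a uniform clause. A union bound over the $c$ candidates gives $p_t\leq c\mu$. Put $T=\lfloor\Delta v\rfloor$ and $N=\lfloor(1-\epsilon_k)v2^k\ln(k)/k\rfloor$, so that $N\geq(1+\eta)cT$ for some fixed $0<\eta\leq1$ and all large $v$. Let $\psi$ accept when the algorithm of \citet{co10} finds a satisfying assignment, with any coins it uses drawn in advance. Theorem~\ref{thm:online} with $M=c$ and $\epsilon=0$ gives, with probability $1-o(1)$, an accepted formula that contains every chosen clause. The assignment found for it satisfies the adversary's formula.
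\end{proof}

\end{document}
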